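# A Dichotomy for Sub- and Superadditive Problems in High-Dimensional Dynamic Geometric Data Streams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Frahling and Sohler showed that one grid-based coreset approximates many geometric problems under insertions and deletions, in space exponential in the dimension $d$. We ask when this dependence can be avoided.

We consider objectives $F$ on point sets in the Euclidean unit ball with three properties: adding a point changes $F$ by $O(1)$; the value per point is uniformly continuous in the pairwise distances; and $F$ is subadditive or superadditive up to a constant. Examples are $k$-median, $k$-means, average distance, facility location, and the minimum and maximum versions of matching and TSP.

For every such $F$ and all constants $a<b$ we prove a dichotomy for deciding, in one pass, whether $F(P)\le a|P|$ or $F(P)\ge b|P|$. In the first case a constant-size random sample decides all large inputs, and there is a deterministic algorithm using $O(d\log\Delta\,(d+\log m))$ bits, where $1/\Delta$ is the grid spacing and $m$ the stream length. In the second case, after narrowing the gap by any fixed $\epsilon>0$, every randomized algorithm needs $n^{\Omega(1)}$ bits on $n$-point inputs. This holds for $d=O(\log n)$ and streams of polynomial length without repeated points.

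For nonnegative $F$ this determines the best approximation ratio in subpolynomial space, where the algorithms are allowed an extra additive error $\epsilon n$.

**Keywords:** Streaming Algorithms, Computational Geometry, Coresets, Lower Bounds

## 1. INTRODUCTION

In a dynamic geometric data stream [13], points of a $d$-dimensional grid are inserted and deleted. An algorithm with little memory has to estimate the cost of an optimization problem on the points that remain.

Frahling and Sohler [10] showed that in constant dimension one summary serves many problems. It moves the points a short distance to a few weighted representatives, so it applies to objectives that are insensitive to small movements. They used it for clustering, MaxCut, maximum weighted matching (MaxWM), maximum travelling salesperson (MaxTSP) and other problems. Its size is exponential in $d$.

High dimension has since been studied one problem at a time. Some problems now have algorithms with space polynomial in $d$, and others have resisted. In this paper we identify what separates the two groups, for a broad class of objectives.

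The criterion does not mention streams. One compares the cost per point of a large set with the cost per point of a small random sample of it. Where these agree, grid coresets of constant-dimensional projections solve the problem. Where they disagree, the offending sets can be turned into streams that defeat every one-pass algorithm with subpolynomial space.

### 1.1 Related work

Space polynomial in $d$ is achievable for $k$-median [4] and $k$-means [12], and Guo et al. [11] recently made it nearly linear in $kd$. For MaxCut one can apply the coreset of [10] after a random projection [18], or use importance sampling [7].

For the minimum spanning tree, Chen et al. [6] obtain a constant-factor approximation in space about $n^c$ for every $c>0$. They also prove a polynomial lower bound for ratios close to $1$. Facility location has a constant-factor approximation in $\mathrm{poly}(d\log\Delta)$ space if two passes are allowed [9].

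Polynomial lower bounds for every constant ratio are known for the diameter, in general metrics [17] and in Euclidean space [22]. Those proofs convert streaming algorithms into linear sketches in the manner of [19], and [22] leaves streams of polynomial length open. A conversion for polynomial-length streams is given in [14]. On restricted streams, general algorithms can be much stronger than linear sketches [16]. Our proof uses no such conversion.

Classification theorems exist for functions of frequencies [5], for sketching norms [2] and for sketching constraint satisfaction problems [8]. The gap formulation of our dichotomy follows [8]. We know of no earlier classification of this kind for geometric optimization. Sub- and superadditive Euclidean objectives are a classical subject in probability [25].

### 1.2 Our Contribution

We call an objective on the unit ball *admissible* if it has the three properties in the abstract (Definition 2.1). An *$(a,b)$-witness* is a sequence of point sets whose true cost per point is on one side of the interval $(a,b)$ while their small samples suggest the other side (Definition 2.2). Table 1 lists the results.

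| Assumption on the admissible objective | Conclusion | Theorem |
|---|---|---|
| No $(a,b)$-witness | The gap $(a,b)$ is decided by sampling, and deterministically in $O(d\log\Delta(d+\log m))$ bits | 1 |
| An $(a,b)$-witness | Every gap $(a+\epsilon,b-\epsilon)$ needs polynomial space | 2 |
| Nonnegative | The supremum of $b/a$ over witnesses is the approximation threshold, up to additive error $\epsilon n$ in the algorithm | 3 |
| Superadditive | Error $\epsilon n$ is achievable in small space for all $\epsilon$ exactly if the objective is a limit of center-based problems | 4 |
| Subadditive, nonnegative, not $o(n)$, but $o(n)$ on coincident points | Every constant ratio needs polynomial space | 5 |

*Table 1: Results for one-pass dynamic streams. The thresholds and $\epsilon$ are constants, and $n$ is the size of the final point set.*

The main result is Theorem 2. Its proof has three steps.

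1. We split the points of a witness into a low-dimensional part and a residual. Many copies of the witness, each with its residuals rotated as a whole, have the true cost. Rotating every residual separately gives the cost seen by samples.
2. These two inputs can differ in their second moments, which small sketches can measure. We cancel the difference exactly by adding a few large groups of the opposite kind to each input.
3. We insert the points of each group in different phases of the stream. Their joint influence on the algorithm is then bounded by a product of individual influences. An entropy argument and hypercontractivity make products of three or more factors negligible.

Several ingredients come from elsewhere. The limit object in step 1 is the Dovbysh–Sudakov representation [23]. Matching moments with rare heavy items appears in [24]. Entropy increments are used to compare shifted distributions in [3]. Hypercontractivity gives lower bounds for hashing in [20], and for sketching subgraphs split among several players in [15]. Our deterministic algorithm averages over many projections, as in [11].

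The scope has limits. Our algorithms have additive error $\epsilon n$ relative to a known bounding ball, so their guarantee is purely multiplicative only when $F(P)=\Omega(n)$. The lower bounds do apply to ordinary multiplicative approximation. Some constants come from compactness and are not explicit. MaxCut, the diameter and the spanning tree problems are not admissible.

## 2. PRELIMINARIES

A stream consists of at most $m$ insertions and deletions of points from
$$\mathcal U=\{x\in\Delta^{-1}\mathbb Z^d:\ |x|\le1\},\qquad\Delta\ge2.$$
After scaling and translation, this is a subset of $\{1,\dots,2\Delta+1\}^d$. As in [10], only absent points are inserted and only present points are deleted. An algorithm reads the stream once. A randomized algorithm has free access to a random string and must be correct at the end with probability $2/3$.

A task *needs polynomial space* if there are constants $c,C>0$ such that, for all large $n$, every randomized algorithm needs $n^c$ bits already on streams with
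$$d\le C\log n,\qquad \Delta\le C\sqrt{\log n},\qquad m\le n^C,$$
and at most $Cn$ final points. Such a bound is exponential in $d$.

Samples may repeat points, so objectives are defined on finite multisets in the unit ball of $\ell_2$. We write $P+Q$ for the multiset union.

**DEFINITION 2.1.** *A real-valued objective $F$ with $F(\emptyset)=0$ is* stable *if:*

*(i) adding one point changes $F$ by at most $1$;*

*(ii) for every $\epsilon>0$ there is $\delta(\epsilon)\in(0,1]$ such that $|F(P)-F(P')|\le\epsilon|P|$ whenever a bijection from $P$ to $P'$ changes every pairwise distance by at most $\delta(\epsilon)$.*

*It is* superadditive *if always $F(P+Q)\ge F(P)+F(Q)-1$, and* subadditive *if $-F$ is superadditive. It is* admissible *if it is stable and either superadditive or subadditive.*

Any constant can replace $1$, since we may rescale $F$. A stable objective depends only on the pairwise distances and satisfies $|F(P)|\le|P|$.

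After rescaling, the following are admissible.

- *Superadditive:* $k$-median and $k$-means for fixed $k$, MaxWM, MaxTSP, and $|P|^{-1}\sum_{x,y\in P}|x-y|$. For the last one, superadditivity holds because the Euclidean distance is of negative type.
- *Subadditive:* minimum TSP, minimum matching, and facility location with a fixed positive opening cost.

Here matchings have $\lfloor|P|/2\rfloor$ edges, and centers and facilities may lie anywhere. To check (ii) for problems with centers, take each center in the convex hull, say $c=\sum_jw_jx_j$. Then
$$|x_i-c|^2=\sum_jw_j|x_i-x_j|^2-\tfrac12\sum_{j,l}w_jw_l|x_j-x_l|^2,$$
and this changes by at most $6\delta$ when all distances change by at most $\delta$.

For $a<b$, the problem $\mathrm{Gap}(a,b)$ is to answer *low* if $F(P)\le a|P|$ and *high* if $F(P)\ge b|P|$, where $P\neq\emptyset$ is the final set. For independent uniform points $x_1,\dots,x_q$ of $P$, put
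$$f_q(P)=\frac1q\,\mathbf E\,F(\{x_1,\dots,x_q\}).$$

**DEFINITION 2.2.** *For superadditive $F$, an* $(a,b)$-witness *is a sequence of multisets $P_i$ with $|P_i|\to\infty$ such that*
$$F(P_i)\ge b|P_i|\quad\text{for all } i,\qquad \limsup_{q\to\infty}\ \limsup_{i\to\infty}f_q(P_i)\le a.$$
*For subadditive $F$, it is a $(-b,-a)$-witness for $-F$.*

Replacing $F$ by $-F$ only exchanges the two answers. We therefore prove Theorems 1 and 2 for superadditive $F$.

**CLAIM 2.3.** *If the Gram matrices of two $n$-point multisets differ by at most $\delta(\epsilon)^2/4$ in each entry, then their values under $F$ differ by at most $\epsilon n$.*

**Proof:** Squared distances differ by at most $\delta(\epsilon)^2$, so distances differ by at most $\delta(\epsilon)$. $\square$

**LEMMA 2.4.** *Let $F$ be stable and superadditive. For $n=|P|\ge q$ and $q'\ge q$,*
$$\frac{F(P)}n\ge f_q(P)-\frac1q-\frac{3q}n,\qquad f_{q'}(P)\ge f_q(P)-\frac1q-\frac{2q}{q'}.$$

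**Proof:** Cut a random ordering of $P$ into $t=\lfloor n/q\rfloor$ blocks of size $q$ and a remainder. A block can be coupled with $q$ independent draws so that they differ in at most $q^2/(2n)$ positions in expectation. Its expected value is thus at least $qf_q(P)-q^2/n$. By superadditivity and (i),
$$F(P)\ge t\,(qf_q(P)-q^2/n-1)-q\ge nf_q(P)-n/q-3q.$$
For the second inequality, cut up $q'$ independent draws in the same way. No coupling is needed there. $\square$

## 3. PROBLEMS WITHOUT A WITNESS

We first show that the expected value of a sample can be maintained without sampling.

**LEMMA 3.1.** *Fix a stable $F$, an integer $q$ and $\gamma>0$. A deterministic algorithm estimates $f_q(P)$ within $\gamma$ using $O(d\log\Delta\,(d+\log m))$ bits.*

**Proof:** Let $\theta=\gamma/4$ and $\delta=\delta(\theta)$. Call a linear map $G$ *bad* for a pair $x,y$ if $|G(x-y)|^2\notin(1\pm\delta/16)|x-y|^2$.

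For a large enough constant $d_0$, a random $d_0\times d$ matrix with entries $\pm1/\sqrt{d_0}$ is bad for a given pair with probability at most $\theta/(2q^2)$ [1]. By Hoeffding's inequality and a union bound, there are $T=O(d\log\Delta)$ such matrices, of which at most a $\theta/q^2$ fraction is bad for any one pair in $\mathcal U$. They occupy $O(Td)$ bits and can be found by exhaustive search in that space.

Fix a finite set of grid points in the unit ball of $\mathbb R^{d_0}$ that comes within $\delta/8$ of every point of this ball. Let $\pi_t(x)$ be the grid point nearest to $G_tx$. For each $t$ we maintain the weighted set $\pi_t(P)$ exactly, with one counter per grid point. We output $\frac1T\sum_tf_q(\pi_t(P))$.

Consider any $q$ points of $\mathcal U$ together with the origin. For all but a $\theta$ fraction of the indices $t$, the matrix $G_t$ is bad for none of their pairs. For such $t$ the projected points have norm at most $1+\delta/8$, so rounding moves each by at most $\delta/4$. Hence $\pi_t$ changes every distance by at most $\delta$, and $F/q$ by at most $\theta$. For the other $t$, it changes $F/q$ by at most $2$. The output is therefore within $3\theta$ of $f_q(P)$.

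Only finitely many values of $F$ are used. We store them in a table with accuracy $\theta$. $\square$

**THEOREM 1.** *Let $F$ be admissible and $a<b$. Suppose there is no $(a,b)$-witness. Then there are constants $q$ and $n_0$, independent of $d$, such that $q$ random points decide $\mathrm{Gap}(a,b)$ with probability $2/3$ whenever $|P|\ge n_0$. Moreover, a deterministic streaming algorithm solves $\mathrm{Gap}(a,b)$ on all inputs with $O(d\log\Delta\,(d+\log m))$ bits.*

**Proof:** We claim that there are $\gamma\in(0,1)$, $q\ge100/\gamma^2$ and $n_0$ such that every high $P$ with $|P|\ge n_0$ has $f_q(P)\ge a+\gamma$.

Otherwise, for each $i\ge2$ there is a high $P_i$ with $|P_i|\ge i$ and $f_{100i^2}(P_i)<a+1/i$. Lemma 2.4 gives $\limsup_if_q(P_i)\le a+1/q$ for every $q$. So the $P_i$ form a witness, a contradiction.

Increase $n_0$ to at least $24q/\gamma$. By Lemma 2.4, every low $P$ with $|P|\ge n_0$ has $f_q(P)\le a+\gamma/4$. It thus suffices to estimate $f_q(P)$ within $\gamma/4$.

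By (i) and the Efron–Stein inequality, the value $F/q$ of one sample has variance at most $2/q$. Chebyshev's inequality gives the first statement, and Lemma 3.1 gives the second for $|P|\ge n_0$.

To handle smaller sets, number the points of $\mathcal U$. Maintain $|P|$ and the first $n_0$ power sums of the numbers of the points in $P$, modulo a prime of $O(d\log\Delta)$ bits that exceeds $|\mathcal U|+n_0$. If $|P|<n_0$, Newton's identities recover $P$. By Claim 2.3, a finite table then gives $F(P)$ to any fixed accuracy. $\square$

## 4. PROBLEMS WITH A WITNESS

### 4.1 Scattered point sets

We begin by describing what small samples look like. For $k\le\infty$ let
$$\Omega_k=\{(w,t)\in[-1,1]^k\times[0,1]:\ |w|^2\le t\}.$$
This is a compact metrizable space in the product topology.

Let $\nu$ be a probability measure on $\Omega_k$. Draw $(w_1,t_1),\dots,(w_q,t_q)$ independently from $\nu$ and form the points
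$$w_j+\sqrt{t_j-|w_j|^2}\;e_j,$$
where the $e_j$ are new orthonormal directions. We call this the *scattered sample* $D_q$, and put $g_q(\nu)=\mathbf E\,F(D_q)/q$.

The Gram matrix of $D_q$ has entries $\langle w_j,w_l\rangle$ off the diagonal and $t_j$ on it. Claim 2.3 has two consequences. For finite $k$, the function $g_q$ is continuous under weak convergence. For $k=\infty$, we have $g_q(\nu)=\lim_kg_q(\nu^k)$, where $\nu^k$ is obtained by keeping the first $k$ coordinates of $w$.

A *$k$-frame* is an orthonormal tuple $U=(u_1,\dots,u_k)$ in $\ell_2$. Let $\nu(P,U)$ be the law of
$$(\langle x,u_1\rangle,\dots,\langle x,u_k\rangle,|x|^2)$$
for uniform $x\in P$. The frame is *principal* if it consists of top $k$ eigenvectors of $\mathbf E\,xx^{\mathsf T}$.

**LEMMA 4.1.** *For every stable $F$, every $q$ and every $\gamma>0$ there is $k_0$ with the following property. For all $P$ and all principal $k$-frames $U$ of $P$ with $k\ge k_0$,*
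$$|f_q(P)-g_q(\nu(P,U))|\le\gamma.$$

**Proof:** The eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ sum to at most $1$. Let $z,z'$ be the components orthogonal to $U$ of two independent points of $P$. Then
$$\mathbf E\langle z,z'\rangle^2=\sum_{j>k}\lambda_j^2\le1/k.$$
Build an ordinary and a scattered sample from the same $q$ draws. Their Gram matrices differ only by terms $\langle z,z'\rangle$ off the diagonal. By Markov's inequality, for large $k$ all these terms have absolute value at most $\delta(\gamma/2)^2/4$, except with probability $\gamma/4$. Apply Claim 2.3. $\square$

For the rest of this section, $F$ is stable and superadditive, it has an $(a,b)$-witness, and $0<\epsilon<(b-a)/2$. Put
$$\theta=\epsilon/10,\qquad\beta=\delta(\theta)^2/50.$$
The existence of a witness implies $-1\le a<b\le1$, so $\theta<1/10$.

Suppose the points of $P=\{x_1,\dots,x_r\}$ are split orthogonally as $x_v=(y_v,z_v)$ with $y_v\in\mathbb R^k$. Call a multiset $W$ in the unit ball an *$n$-fold scattering* of $P$ if it has $n$ points of each *type* $v\in\{1,\dots,r\}$ and:

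- a point of type $v$ has squared norm within $8\beta$ of $|x_v|^2$;
- two different points, of types $u$ and $v$ (possibly equal), have inner product within $8\beta$ of $\langle y_u,y_v\rangle$.

**LEMMA 4.2.** *There are a multiset $P$ of size $r\ge1/\theta$ with $F(P)\ge br$, and a splitting of its points, such that for all large $n$ every $n$-fold scattering $W$ satisfies $F(W)\le(a+4\theta)|W|$.*

**Proof:** Rotate each set $P_i$ of the witness so that the coordinate axes are its eigenvectors, in decreasing order of eigenvalue. Pass to a subsequence along which the law of $(x,|x|^2)$, for uniform $x\in P_i$, converges weakly to a measure $\nu$ on $\Omega_\infty$. By Lemma 4.1 and continuity,
$$g_q(\nu)=\lim_kg_q(\nu^k)\le\limsup_if_q(P_i).$$
Hence $\limsup_qg_q(\nu)\le a$.

Let $(w,t)$ have law $\nu$. Choose $k$ with $\Pr[|w_{>k}|^2>\beta]\le\theta/2$. By Skorokhod's representation theorem, for large $i$ we can couple $(w,t)$ with a uniform point $x$ of $P_i$ so that, with probability at least $1-\theta$,
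$$|w_{>k}|^2\le\beta,\qquad|x_{\le k}-w_{\le k}|\le\beta,\qquad\big||x|^2-t\big|\le\beta.\tag{1}$$
Fix such an $i$ with $|P_i|\ge1/\theta$. Let $P=P_i$, split after coordinate $k$.

Let $W$ be an $n$-fold scattering and $N=rn$. Take $N$ independent draws from the coupling. They give a scattered sample $D_N$ of $\nu$ whose points also carry types. Match as many points of $D_N$ satisfying (1) as possible to distinct points of $W$ of the same type.

The number of draws of each type has mean $n$ and variance at most $n$. So the number $u$ of unmatched points on each side satisfies $\mathbf Eu\le\theta N+r\sqrt n$.

On the matched points, the two Gram matrices differ by at most $3\beta+8\beta\le\delta(\theta)^2/4$ in each entry. Claim 2.3 and (i) give $F(W)\le F(D_N)+\theta N+2u$. Taking expectations,
$$F(W)/N\le g_N(\nu)+3\theta+2/\sqrt n.$$
This is at most $a+4\theta$ for large $n$. $\square$

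### 4.2 The two distributions

Fix $P$ and its splitting from Lemma 4.2. From now on $n\to\infty$, and hidden constants may depend on $P$, $k$, $\theta$ and $\beta$. Put
$$B=\lceil1/\theta\rceil,\quad\kappa=\frac1{B^2+1},\quad K=rB,\quad\ell=\lfloor\theta n/K\rfloor,\quad\rho=\sqrt{1-\beta}.$$
Let $d'=\lceil C_0\beta^{-2}\log n\rceil$ for a large absolute constant $C_0$, and let $d=k+d'$.

A *particle* is a pair $p=(v,\xi)$ consisting of a type $v$ and a vector $\xi\in\mathbb R^{d'}$. Its *position* is
$$\big(y_v,\ |z_v|\,\xi/\sqrt{d'}\big)\in\mathbb R^d.$$

For $j\in\{1,B\}$, a *$j$-group* is generated from standard Gaussian vectors $\zeta_1,\dots,\zeta_r\in\mathbb R^{d'}$. For each $v$ it contains $j$ particles
$$(v,\ \rho\zeta_v+\sqrt\beta\,\eta),$$
each with its own independent standard Gaussian $\eta$. There are two kinds of group.

- In a *loose* group the $\zeta_v$ are independent.
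- In a *rigid* group they are jointly Gaussian with $\mathbf E\,\zeta_u\zeta_v^{\mathsf T}=\langle\hat z_u,\hat z_v\rangle I$. Here $\hat z_v$ is a unit vector with $z_v=|z_v|\hat z_v$.

The particles of a group receive **distinct** colors from $\{1,\dots,K\}$ by an independent, uniformly random injection.

Each of our two distributions consists of $n$ independent groups, chosen as follows.

| | with probability $1-\kappa$ | with probability $\kappa$ |
|---|---|---|
| High distribution | rigid $1$-group | loose $B$-group |
| Low distribution | loose $1$-group | rigid $B$-group |

Both distributions also contain *stray* particles. For each color we make $\ell$ independent trials. Each trial adds, with probability $1/2$, a particle of that color with uniform type and standard Gaussian $\xi$.

Next we place the particles on the grid. Let $\Delta=\lceil2\sqrt d/\beta\rceil$. The *site* of a particle is found by projecting its position onto the ball of radius $1-\beta$ and rounding to the nearest point of $(2/\Delta)\mathbb Z^d$. Rounding moves it by at most $\beta/2$. Let $V$ be the set of possible sites. A volume estimate gives $|V|\le O(1/\beta)^d=n^{O(1)}$.

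The *slots* of a site $x$ are the $2^d$ points of $x+\Delta^{-1}\{0,1\}^d$. They lie in $\mathcal U$, within $\beta/2$ of $x$. Different sites have disjoint sets of slots. A *placement* is a set obtained by giving each particle its own slot at its site.

**LEMMA 4.3.** *With probability $1-o(1)$, every placement $Q$ satisfies $F(Q)\ge(b-\epsilon)|Q|$ under the high distribution, and $F(Q)\le(a+\epsilon)|Q|$ under the low distribution.*

**Proof:** Condition on the kinds of the groups. For any two particles, equal or not, $\langle\xi,\xi'\rangle/d'$ is an average of $d'$ independent products of two standard Gaussians. By Bernstein's inequality and a union bound, all these averages are within $\beta$ of their means with probability $1-o(1)$.

In that event all positions have norm at most $1+\beta$. Passing from positions to slots then moves each particle by at most $3\beta$, and changes each inner product by at most $7\beta$.

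Let $Q_0\subseteq Q$ be the points that come from $1$-groups. With probability $1-o(1)$, there are $(1+o(1))(1-\kappa)rn$ of them, and the $B$-groups contain $(1+o(1))|Q_0|/B$ particles. There are at most $\theta n$ strays. Thus $|Q\setminus Q_0|\le3\theta|Q_0|$, and (i) gives
$$\left|\frac{F(Q)}{|Q|}-\frac{F(Q_0)}{|Q_0|}\right|\le6\theta.$$

In the low case, $Q_0$ is a scattering of $P$. By Lemma 4.2, $F(Q_0)\le(a+4\theta)|Q_0|$.

In the high case, the Gram matrix of each $1$-group is within $9\beta$ of that of $P$. The factor $\rho^2$ contributes $\beta$, the deviation from the mean contributes $\beta$, and the slots contribute $7\beta$. By Claim 2.3 each such group has value at least $(b-\theta)r$. Superadditivity and $r\ge1/\theta$ give $F(Q_0)\ge(b-2\theta)|Q_0|$.

Both statements follow, since $\epsilon=10\theta$. $\square$

### 4.3 Insertions and deletions

Let $M=n^2$. At each site reserve $K$ disjoint lists of $M$ slots, one for each color. This is possible because $2^d\ge KM$.

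Let $Z_i(x)$ be the number of particles of color $i$ with site $x$. Let $\Gamma=\mathbb Z_M^V$, with entries represented by $0,\dots,M-1$. Choose $X_1,\dots,X_K\in\Gamma$ uniformly, independently of each other and of the particles. Put $Y_i=X_i-Z_i\bmod M$.

The stream has $K$ insertion phases and one deletion phase.

- Insertion phase $i$ inserts the first $X_i(x)$ slots of list $i$ at every site $x$.
- The deletion phase deletes the first $Y_i(x)$ slots of list $i$ at $x$, for all $i$ and $x$.

Each phase uses a fixed order. The stream has length at most $2KM|V|=n^{O(1)}$.

There are $O(n)$ particles, so the probability that $X_i(x)<Z_i(x)$ for some $i$ and $x$ is $O(n/M)=o(1)$. Outside this event the stream is legal and its final set is a placement. On illegal updates we let the algorithm behave in any fixed way.

### 4.4 The distributions are indistinguishable

Take an algorithm with $s$ bits and fix its random string. Let $\sigma_i$ be its state after insertion phase $i$, and let $\sigma=(\sigma_1,\dots,\sigma_K)$. The law of $\sigma$ is the same under both distributions. The output is a function of $\sigma_K$ and $Y=(Y_1,\dots,Y_K)$.

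Given $\sigma$, the $X_i$ are independent. Each is uniform on the set $A_i$ of inputs that lead from $\sigma_{i-1}$ to $\sigma_i$. There are at most $2^s$ states, so
$$\Pr\big[\,|A_i|<2^{-s}|\Gamma|/n\,\big]\le1/n.$$
Hence, except with probability $K/n$, all $i$ satisfy
$$|A_i|\ge2^{-s'}|\Gamma|,\qquad\text{where } s'=s+\log_2n.$$
Fix such a $\sigma$. We compare the two conditional laws of $Y$.

Below, products of signed measures are convolutions, $\mathbf 1$ is the point mass at zero, and $\|\cdot\|$ is the $\ell_1$ norm. Convolution with a probability measure does not increase this norm.

For a particle $p$, let $\tau_p$ be the point mass on $\Gamma$ at minus the indicator vector of its site. Put $\partial_p=\tau_p-\mathbf 1$. Write $\mathbf E_p$ for the expectation over a stray particle. One stray trial acts by convolution with
$$\Lambda=\mathbf E_p\,\frac{\mathbf 1+\tau_p}2.$$
Let $\phi_i$ be the uniform distribution on $A_i$, and define
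$$\psi_i=\Lambda^\ell\phi_i,\qquad h_i(p)=\|\partial_p\psi_i\|\in[0,2].$$
Thus $h_i(p)$ measures how visible one more particle $p$ of color $i$ is.

**LEMMA 4.4.** *For every color $i$, we have $\mathbf E_p\,h_i(p)^2\le8s'/\ell$.*

**Proof:** Let $H$ denote entropy in nats. For a distribution $\phi$ on $\Gamma$, put $\bar\phi=(\phi+\tau_p\phi)/2$. Translation preserves entropy, so Pinsker's inequality gives
$$H(\bar\phi)-H(\phi)=\tfrac12\mathrm{KL}(\phi\,\|\,\bar\phi)+\tfrac12\mathrm{KL}(\tau_p\phi\,\|\,\bar\phi)\ge\tfrac18\|\partial_p\phi\|^2.$$
By concavity of entropy,
$$H(\Lambda\phi)\ge H(\phi)+\tfrac18\mathbf E_p\|\partial_p\phi\|^2.$$
Apply this to $\phi=\Lambda^j\phi_i$ for $j=0,\dots,\ell-1$. For each such $j$ we have $\|\partial_p\Lambda^j\phi_i\|\ge h_i(p)$. The total increase in entropy is at most $\ln|\Gamma|-\ln|A_i|\le s'$. $\square$

We use Nelson's hypercontractive inequality [21] in the following form. Let
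$$T_\rho h(\zeta)=\mathbf E\,h\big(\rho\zeta+\sqrt{1-\rho^2}\,\eta\big).$$
Then $\|T_\rho h\|_{L^3}\le\|h\|_{L^{1+2\rho^2}}$ under the standard Gaussian measure, in every dimension. Put $t=1+2\rho^2=3-2\beta$.

**LEMMA 4.5.** *Let $p_1,p_2,p_3$ be three different particles of one group, of either kind and size. For any fixed colors $i_1,i_2,i_3$,*
$$\mathbf E\prod_{j=1}^3h_{i_j}(p_j)\le(16rs'/\ell)^{3/t}.$$

**Proof:** Let $v_j$ be the type of $p_j$, and put $\tilde h_j(\xi)=h_{i_j}(v_j,\xi)$. Given the vectors $\zeta_v$, the three particles are independent. Each $\zeta_v$ is standard Gaussian. By Hölder's inequality and hypercontractivity, the expectation is
$$\mathbf E\prod_jT_\rho\tilde h_j(\zeta_{v_j})\le\prod_j\|T_\rho\tilde h_j\|_{L^3}\le\prod_j\|\tilde h_j\|_{L^t}.$$
We have $0\le\tilde h_j\le2$ and $2\le t\le3$. A stray has type $v_j$ with probability $1/r$. So Lemma 4.4 gives $\mathbf E\,\tilde h_j^t\le2\,\mathbf E\,\tilde h_j^2\le16rs'/\ell$. $\square$

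We now work on $\Gamma^K$. Let $\psi=\psi_1\otimes\dots\otimes\psi_K$. Let $\mu_+$ and $\mu_-$ be the laws of the contribution of one group to $-(Z_1,\dots,Z_K)$ under the high and low distributions. The two conditional laws of $Y$ are $\mu_+^n\psi$ and $\mu_-^n\psi$.

**LEMMA 4.6.** $\|(\mu_+-\mu_-)\psi\|=O\big((s'/n)^{3/t}\big)$.

**Proof:** Write $\partial_p^i$ for $\partial_p$ acting on the $i$-th factor of $\Gamma^K$. The contribution of a group with particles $p_j$ and colors $i_j$ has law
$$\mathbf E\prod_j\big(\mathbf 1+\partial_{p_j}^{i_j}\big)=\sum_S\ \mathbf E\prod_{j\in S}\partial_{p_j}^{i_j},\tag{2}$$
where $S$ runs over the subsets of its particles. Call $|S|$ the *order* of a term.

Let $R_j$ and $L_j$ be the laws (2) for rigid and loose $j$-groups. Then
$$\mu_+-\mu_-=(1-\kappa)(R_1-L_1)-\kappa(R_B-L_B).$$

In $R_j-L_j$ the terms of orders $0$ and $1$ cancel. So do the terms of order $2$ whose particles have the same type, because these involve only one vector $\zeta_v$.

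For two types $u\ne v$, a $j$-group has $j^2$ pairs of particles of these types. The joint law of such a pair, including its colors, does not depend on $j$. Hence the order-$2$ part of $R_B-L_B$ is $B^2$ times that of $R_1-L_1$. Since $1-\kappa=\kappa B^2$, all terms of order at most $2$ cancel in $\mu_+-\mu_-$.

A constant number of terms remain, each of order at least $3$. The colors in a term are distinct and $\psi$ is a product measure. Therefore
$$\Big\|\Big(\prod_{j\in S}\partial_{p_j}^{i_j}\Big)\psi\Big\|=\prod_{j\in S}h_{i_j}(p_j).$$
Bound all but three factors by $2$. Then condition on the colors, take expectations and apply Lemma 4.5. The lemma follows from the triangle inequality and $\ell=\Theta(n)$. $\square$

**THEOREM 2.** *Let $F$ be admissible and have an $(a,b)$-witness. For every $0<\epsilon<(b-a)/2$, the problem $\mathrm{Gap}(a+\epsilon,b-\epsilon)$ needs polynomial space, with exponent $c=\delta(\epsilon/10)^2/100$. This holds even if all insertions precede all deletions.*

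**Proof:** Suppose $s<n^c=n^{\beta/2}$. Replacing the groups one at a time and using Lemma 4.6 gives
$$\|(\mu_+^n-\mu_-^n)\psi\|\le n\,\|(\mu_+-\mu_-)\psi\|=O\Big(\big(s'/n^{2\beta/3}\big)^{3/t}\Big)=o(1).$$
The bound is uniform in the random string and holds for all $\sigma$ outside an event of probability $K/n$. So the probabilities of answering *high* under the two distributions differ by $o(1)$.

By Lemma 4.3 and Section 4.3, for a correct algorithm they differ by at least $1/3-o(1)$. This is a contradiction for large $n$. $\square$

## 5. APPROXIMATION RATIOS

Let $F\ge0$ be admissible. An *$\alpha$-approximation* is a number between $F(P)/\alpha$ and $F(P)$. Define the *sampling ratio*
$$\alpha^*(F)=\sup\big(\{1\}\cup\{b/a:\ 0<a<b,\ F\text{ has an }(a,b)\text{-witness}\}\big).$$

**THEOREM 3.** *Let $F\ge0$ be admissible.*

1. *For $1\le\alpha<\alpha^*(F)$, computing an $\alpha$-approximation needs polynomial space.*
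2. *For fixed $\alpha>\alpha^*(F)$ and $\epsilon>0$, a deterministic algorithm with $O(d\log\Delta\,(d+\log m))$ bits outputs a number between $F(P)/\alpha-\epsilon|P|$ and $F(P)$.*

**Proof:** For the first part, choose a witness and $\epsilon>0$ with $b-\epsilon>\alpha(a+\epsilon)$. An $\alpha$-approximation, together with a counter for $|P|$, solves $\mathrm{Gap}(a+\epsilon,b-\epsilon)$. Apply Theorem 2.

For the second part, note that there is no $(b/\alpha,b)$-witness for any $b>0$. Run the algorithm of Theorem 1 on $\mathrm{Gap}(b/\alpha,b)$ for every multiple $b$ of $\epsilon$ in $(0,1]$. Output $b|P|/\alpha$ for the largest $b$ answered *high*, or $0$ if there is none.

An answer *high* implies $F(P)>b|P|/\alpha$. Every $b\le F(P)/|P|$ is answered *high*. These two facts give the two bounds. $\square$

## 6. SUPERADDITIVE PROBLEMS

We now describe the superadditive problems that admit arbitrarily small additive error. Call an objective *center-based* if, for some $k$ and some polynomials $\chi_1,\dots,\chi_J$, it has the form
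$$G(P)=\min_{j\le J}\ \inf_{k\text{-frames }U}\ \sum_{x\in P}\chi_j\big(\langle x,u_1\rangle,\dots,\langle x,u_k\rangle,|x|^2\big).$$
As in $k$-median, a solution consists of a bounded number of centers. Each point pays a function of its own distances to $0,u_1,\dots,u_k$.

**THEOREM 4.** *For a stable superadditive $F$, the following are equivalent.*

*(a) There is no $\epsilon>0$ for which estimating $F(P)$ within $\epsilon|P|$ needs polynomial space.*

*(b) For every fixed $\epsilon>0$, a deterministic algorithm computes such an estimate with $O(d\log\Delta\,(d+\log m))$ bits.*

*(c) For every $\epsilon>0$ there are $q,n_0$ such that $\big|F(P)/|P|-f_q(P)\big|\le\epsilon$ whenever $|P|\ge n_0$.*

*(d) For every $\epsilon>0$ there are a center-based $G$ and $n_0$ such that $|F(P)-G(P)|\le\epsilon|P|$ whenever $|P|\ge n_0$.*

**Proof:** Lemma 3.1, with small sets handled as in Theorem 1, shows that (c) implies (b). Clearly (b) implies (a).

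*(a) implies (c).* Suppose (c) fails for $\epsilon$. Then there are $P_i$ with $|P_i|\ge i^2$ and $\big|F(P_i)/|P_i|-f_i(P_i)\big|>\epsilon$. By Lemma 2.4, for large $i$ it is $F(P_i)/|P_i|$ that is larger. Pass to a subsequence on which this ratio tends to a limit $b$. By the second inequality of Lemma 2.4, a tail of this subsequence is a $(b-\epsilon,b-\epsilon/2)$-witness. Theorem 2 then contradicts (a).

*(d) implies (c).* Each monomial in the definition of $G$ is the inner product of a tensor $|x|^{2l}x^{\otimes e}$, of norm at most $1$, with a unit tensor that depends only on $U$. The average of the former tensor over $q$ independent draws is within $1/\sqrt q$ of its mean in expected norm. So the value $G/q$ of a sample is within $O(1/\sqrt q)$ of $G(P)/|P|$ in expectation, uniformly in $P$. For large $q\ge n_0$, this gives (c) with error $3\epsilon$.

*(c) implies (d).* Fix $\epsilon$, and take $q$ and $n_0\ge1/\epsilon$ from (c). Take $k$ from Lemma 4.1 for $q$ and $\gamma=\epsilon$. We consider probability measures $\nu$ on $\Omega_k$.

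Apply (c) to a scattered sample $D_N$ with $N\ge n_0$. Any $q$ different points of $D_N$ again form a scattered sample, so
$$|g_N(\nu)-g_q(\nu)|\le\epsilon+2q^2/N.$$
The same argument applies with any smaller accuracy and the corresponding sample size. Hence $g_N$ converges uniformly to a continuous function $g$, and $|g-g_q|\le\epsilon$.

A scattered sample of $(\nu+\nu')/2$ is the union of scattered samples of $\nu$ and $\nu'$ of binomially distributed sizes. By superadditivity $g$ is midpoint concave, and hence concave.

Let $|P|\ge n_0$. For a principal frame $U$, Lemma 4.1 and (c) give
$$g(\nu(P,U))\le F(P)/|P|+3\epsilon.$$

Now let $U$ be any $k$-frame. Let $P^{(j)}$ be the union of $j$ isometric copies of $P$ that keep their components along $U$ and have their residuals in mutually orthogonal subspaces. Then $F(P^{(j)})\ge j(F(P)-1)$. Also $f_q(P^{(j)})\to g_q(\nu(P,U))$ as $j\to\infty$, since $q$ draws fall in different copies with probability tending to $1$. Applying (c) to $P^{(j)}$ gives
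$$g(\nu(P,U))\ge F(P)/|P|-3\epsilon.$$
Thus $\inf_Ug(\nu(P,U))$ is within $3\epsilon$ of $F(P)/|P|$.

It remains to replace $g$ by a minimum of linear functions. By the Hahn–Banach theorem, for each $\nu$ there is a continuous $\chi$ on $\Omega_k$ with
$$\int\chi\,d\nu'\ge g(\nu')\ \text{ for all }\nu',\qquad\int\chi\,d\nu<g(\nu)+\epsilon.$$
The strict inequality persists near $\nu$, and the space of probability measures on $\Omega_k$ is compact. So finitely many such functions satisfy $g(\nu)\le\min_j\int\chi_j\,d\nu\le g(\nu)+\epsilon$ for all $\nu$. Approximating each $\chi_j$ within $\epsilon$ by a polynomial proves (d) with error $5\epsilon$. $\square$

As an illustration, take $P=\{\pm e_1,\dots,\pm e_i\}$ with $i\to\infty$. In a sample of fixed size, all distances are $\sqrt2$ with probability tending to $1$. Before rescaling, MaxWM has cost $1$ per point on $P$ and about $1/\sqrt2$ on large samples. For MaxTSP the figures are at least $1+1/\sqrt2$, and $\sqrt2$. Both problems violate (c), so the exponential dependence on $d$ in [10] is unavoidable for them.

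## 7. SUBADDITIVE PROBLEMS

In network design and covering problems, many points at one location usually cost little. For these problems the sampling ratio is infinite.

**THEOREM 5.** *Let $F\ge0$ be stable and subadditive. Suppose that $j$ copies of one point have value $o(j)$, and that $F(P)/|P|$ does not tend uniformly to $0$ as $|P|\to\infty$. Then for every constant $\alpha$, computing an $\alpha$-approximation needs polynomial space.*

**Proof:** There are $b>0$ and multisets $P_i$ with $|P_i|\to\infty$ and $F(P_i)\ge b|P_i|$. Lemma 2.4, applied to $-F$, gives $\liminf_if_q(P_i)\ge b-1/q$.

Fix $a\in(0,b)$ and replace every point of every $P_i$ by $j$ copies. This leaves $f_q$ unchanged. By subadditivity, the value per point is now at most $a$ if $j$ is a large enough constant. We obtain an $(a,b)$-witness for every $a\in(0,b)$. Hence $\alpha^*(F)=\infty$, and Theorem 3 applies. $\square$

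All three subadditive examples of Section 2 satisfy these assumptions. Each has cost $\Omega(n)$ on $n$ orthonormal vectors and $O(1)$ on coincident points.

## 8. CONCLUSIONS

For admissible objectives in high dimension, a one-pass algorithm with subpolynomial space decides no gap that a constant-size sample cannot decide, up to an arbitrarily small change of the thresholds. In the tractable case, grid coresets of constant-dimensional projections suffice, and the algorithm can be deterministic.

Two features of the lower bound are necessary. Its exponent must depend on the gap, by the algorithm of [6] and the factor $2$ between minimum spanning trees and tours. It does not extend to two passes, by the facility location algorithm of [9].

It remains open to classify the objectives that are tractable with a constant number of passes, or with insertions only. Another question is which conditions on outliers allow the additive error in Theorem 3 to be removed.
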